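# Fast pseudo-observations with a growing number of cuts: validity under general interval-censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouaziz showed that, in a fixed parametric model, jackknife pseudo-observations can be approximated from a single maximum likelihood fit. He conjectured that, for interval-censored data, the approximation becomes conditionally unbiased when the cuts of a piecewise-constant hazard are refined. We settle the mean-square form of this conjecture: it holds if and only if the information bound of the parameter is finite. We then let the number $K$ of cuts grow with the sample size $n$, for piecewise-constant and spline hazards. For the Restricted Mean Survival Time (RMST), the fast formula differs from the jackknife by $O_{\mathbb P}(K^2/n)$ on average and by $O_{\mathbb P}(K^{9/2}/n)$ uniformly over individuals. For suitable $K$, both give regression estimators that are $\sqrt n$-consistent and asymptotically normal, with no parametric assumption on the event time. Visits may be arbitrarily close. With splines, the inspection scheme only has to be independent and to cover the follow-up period. The usual sandwich variance is conservative, and a consistent variance estimator is obtained from the same fit.

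## 1 Introduction

The effect of a covariate on a survival time is often easier to interpret on the scale of the RMST than on the scale of the hazard. The pseudo-observations of Andersen, Klein and Rosthøj [1] give direct access to this scale. A marginal estimator is jackknifed, and the resulting values replace the unobserved responses in an estimating equation.

For right-censored data the method is well understood. Its justification through von Mises expansions was developed in [2], [3] and [4]. The sandwich variance was found to be conservative in [3] and [5], and the infinitesimal jackknife was shown in [6] to give an equivalent regression estimator. These results require the marginal estimator to be a smooth functional of the empirical distribution.

Such a description is not available for interval-censored data. Pseudo-observations based on nonparametric, Weibull or spline estimators were proposed in [7], [8] and [9] and assessed by simulation. For smooth marginal functionals, Geskus and Groeneboom [10] proved efficiency of the nonparametric maximum likelihood estimator when there are two visits, possibly close, with a smooth joint density. Their work does not concern regression or the jackknife.

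The closest work is that of Bouaziz [11]. His Proposition 2 expresses a parametric pseudo-observation through the score and the Hessian, up to an $o_{\mathbb P}(1)$ error, for one individual and a model of fixed dimension. He also observed that pseudo-observations from a fixed model are in general conditionally biased. For right-censored data, his Proposition 4 shows that the bias vanishes at the population level when the cuts of a piecewise-constant hazard (pch) model are refined. The interval-censored case is stated there as a conjecture, and the validity of spline models as an open problem. Thus the approximation was proved for a fixed model, while valid regression requires a growing one.

In this paper we prove the approximation for growing models, with rates, and we determine when the conjecture holds. We then obtain the limit distribution of the regression estimator. We know of no published theorem of this kind for pseudo-regression with interval-censored data. No minimal distance between visits is imposed, and the influence function may be unbounded.

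Several of our tools are classical. The link between finite information and the adjoint of the score operator is due to van der Vaart [12]. Riesz representers in sieves are used as in [13] and [14], and the constant $\zeta_K$ below is borrowed from series estimation [15]. Error bounds for the infinitesimal jackknife of M-estimators are given in [16]. The regularity proof in Section 6.6 adapts the variational translation method of [17].

Section 2 describes pseudo-regression and the inspection scheme. The fast formula is compared with the jackknife in Section 3. The conjecture and the regression estimator are studied in Section 4. All proofs are in the Appendix.

## 2 Background on pseudo-regression and interval-censoring

Let $T^*$ be the event time, $Z$ the covariate and $[0,b]$ the follow-up period. Nothing is recorded after $b$, so we set $T^*=\infty$ when $T^*>b$. The times at which an individual is under observation form a random closed set $\mathcal V\subset[0,b]$. We observe $n$ i.i.d. copies of $(X,Z)$, where $X=(L,R)$ and
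$$L=\max\big(\{0\}\cup(\mathcal V\cap[0,T^*])\big),\qquad R=\inf\big(\mathcal V\cap[T^*,\infty)\big),\qquad \inf\emptyset=\infty .$$
Put $\Delta=I(R<\infty)$. A finite set $\mathcal V$ gives mixed-case interval-censoring, $\mathcal V=[0,C]$ gives right-censoring, and $\mathcal V=[C_1,C_2]$ gives double censoring. Mixtures and unions of these are allowed. We assume throughout:

* **(i)** $\mathcal V$ is independent of $(T^*,Z)$.
* **(ii)** The hazard $\lambda_0$ of $T^*$ is bounded and bounded away from zero on $[0,b]$.

Let $S_\lambda$ be the survival function with hazard $\lambda$, and set $\theta(\lambda)=\int S_\lambda\,d\omega$, so that $\theta_0=\theta(\lambda_0)=\mathbb E[h(T^*)]$ with $h(t)=\omega([0,t))$. For the RMST, $\omega$ is Lebesgue measure on $[0,\tau]$, $\tau\le b$, and $h(t)=t\wedge\tau$. For the survival probability at $t_0$, $\omega$ is the unit mass at $t_0$.

Given an estimator $\hat\lambda$ and its leave-one-out versions $\hat\lambda^{(-l)}$, the pseudo-observations are
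$$\hat\theta_{(l)}=n\theta(\hat\lambda)-(n-1)\theta(\hat\lambda^{(-l)}).$$
In the model $\mathbb E[h(T^*)\mid Z]=\mu(\beta_0,Z)$, the parameter is estimated by solving
$$\frac1n\sum_{l=1}^nA(\beta,Z_l)\big(\hat\theta_{(l)}-\mu(\beta,Z_l)\big)=0,\tag{1}$$
where $A$ is a vector of weights, for instance $\partial_\beta\mu$.

## 3 Approximate pseudo-observations with a growing number of cuts

### 3.1 Spline modelling of the hazard

Fix $m\ge1$. Let $\mathcal S_K$ be the space of splines of order $m$ with simple knots $0=c_0<\dots<c_K=b$. The knots are equally spaced, except in Section 4.1. The dimension of $\mathcal S_K$ is $d=K+m-1$, and $m=1$ is the pch model.

Let $\alpha$ denote the coordinates of $\lambda\in\mathcal S_K$ in a basis. The likelihood $f(X;\alpha)$ equals $S_\lambda(L)-S_\lambda(R)$ if $L<R$, with $S_\lambda(\infty)=0$, and $\lambda(L)S_\lambda(L)$ if $L=R$. Let $\hat\lambda$, with coordinates $\hat\alpha$, be the maximum likelihood estimator among the nonnegative elements of $\mathcal S_K$. The formula of [11] is
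$$\hat\varphi_l=\theta(\hat\alpha)+\nabla\theta(\hat\alpha)^\top\hat I^{-1}\nabla\log f(X_l;\hat\alpha),\qquad \hat I=-\frac1n\sum_{i=1}^n\nabla^2\log f(X_i;\hat\alpha).\tag{2}$$
We do not suppose that $\lambda_0\in\mathcal S_K$. We use the following assumptions instead.

* **(iii)** There are $c>0$ and a random time $V$, with $(\mathcal V,V)$ independent of $(T^*,Z)$, such that $\mathbb P(V\in\mathcal V\cap B)\ge c\,\mathrm{Leb}(B)$ for all Borel sets $B\subset[0,b]$.
* **(iv)** The conditional densities of $T^*$ given $Z$ on $[0,b]$ lie in a bounded subset of the Hölder space $C^\nu[0,b]$, where $0<\nu\le m$. For integer $\nu$ this means that the derivative of order $\nu-1$ is Lipschitz.

Assumption (iii) says that the inspections cover the follow-up period. With a bounded number of visits, it holds as soon as their intensity is bounded below: take for $V$ one visit at random. Taking $V$ uniform shows that it also follows from

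* **(iii′)** $\inf_{t\le b}\mathbb P(t\in\mathcal V)>0$,

which means that exact observations occur at a positive rate. *Except in Section 4.1, $\theta$ is the RMST, or either of the two parameters if (iii′) holds.*

For a bounded function $u$ on $[0,b]$, let $\bar u=\bar u(X)$ be the average of $u$ over $[L,R]$ if $L<R<\infty$. Let $\bar u=u(L)$ if $L=R$, and $\bar u=0$ if $R=\infty$. Define
$$\|u\|^2=\mathbb E[\bar u^2],\qquad \zeta_K=\sup_{u\in\mathcal S_K\setminus\{0\}}\frac{\|u\|_\infty}{\|u\|},\qquad \delta_K^2=K^{-2\nu}\,\mathbb E\Big[\Delta\min\Big\{1,\frac1{K^2(R-L)^2}\Big\}\Big].$$
Note that $\delta_K\le K^{-\nu}$.

**Proposition 1.** *Under (i)–(iv), $\zeta_K=O(K^{3/2})$. Under (iii′), $\zeta_K=O(K^{1/2})$. The condition*
$$\zeta_K\delta_K\to0\tag{3}$$
*holds in each of the following cases:*

* *$\nu>3/2$;*
* *$\nu\ge1$ and $\mathcal V$ has a finite expected number of points;*
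* *(iii′) holds.*

*Under (3), for large $K$ the expected log-likelihood has a unique maximiser $\lambda_K$ among the nonnegative elements of $\mathcal S_K$. It satisfies $\|\lambda_K-\lambda_0\|=O(\delta_K)$ and $\|\lambda_K-\lambda_0\|_\infty\to0$.*

### 3.2 Accuracy of the approximation

From now on, $K=K_n\to\infty$ in all statements involving the sample.

**Proposition 2.** *Assume (i)–(iv), (3) and $\zeta_K^2\sqrt K/n\to0$. With probability tending to one, $\hat\lambda$ and all the $\hat\lambda^{(-l)}$ exist, are unique and are positive, and $\hat I$ is invertible. Moreover,*
$$\frac1n\sum_{l=1}^n|\hat\theta_{(l)}-\hat\varphi_l|=O_{\mathbb P}\Big(\frac{\zeta_K\sqrt K}{n}\Big),\qquad \max_{l\le n}|\hat\theta_{(l)}-\hat\varphi_l|=O_{\mathbb P}\Big(\frac{\zeta_K^3}{n}\Big).$$

By Proposition 1, the growth condition holds when $K^{7/2}=o(n)$, and the two errors are then $O_{\mathbb P}(K^2/n)$ and $O_{\mathbb P}(K^{9/2}/n)$. Under (iii′) it suffices that $K^{3/2}=o(n)$, and the errors are $O_{\mathbb P}(K/n)$ and $O_{\mathbb P}(K^{3/2}/n)$. An $o_{\mathbb P}(1)$ error for each individual would not justify using $\hat\varphi_l$ in (1), because the accuracy needed there is $o_{\mathbb P}(n^{-1/2})$.

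## 4 Theoretical validation for interval-censored data

### 4.1 Conditional unbiasedness

In this subsection only (i) and (ii) are assumed, and the cuts are arbitrary with mesh tending to zero. Let $\lambda_K\in\mathcal S_K$, with coordinates $\alpha_K$, be any sequence converging uniformly to $\lambda_0$. Suppose that $I=-\mathbb E[\nabla^2\log f(X;\alpha_K)]$ is invertible for each $K$. The population version of (2) is
$$\varphi_K(X)=\theta(\alpha_K)+\nabla\theta(\alpha_K)^\top I^{-1}\nabla\log f(X;\alpha_K).$$
The conjecture of [11] can be read in two ways, and this setting accommodates both. If $T^*$ follows a pch model whose cuts are refined, take $\lambda_K=\lambda_0$. If the model is an approximation, take the maximiser of the expected log-likelihood. By Proposition 1, for pch models and Lipschitz densities, this maximiser converges uniformly under every scheme satisfying (iii) with a finite expected number of visits.

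**Proposition 3.** *The following statements are equivalent.*

1. *The information bound for $\theta_0$ is finite, that is, $\big|\int S_{\lambda_0}(t)\int_0^tu\,d\omega(t)\big|\le C\|u\|$ for some $C$ and all bounded $u$.*
2. *Some square-integrable function of $X$ has conditional expectation $h(T^*)$ given $T^*$.*
3. *$\varphi_K(X)$ converges in $L^2$.*

*When they hold, the limit $Y$ does not depend on $m$ or on the cuts. It has the smallest variance among the functions in statement 2, and*
$$\mathbb E[Y\mid T^*,Z]=h(T^*),\qquad\text{so that}\qquad \mathbb E[Y\mid Z]=\mathbb E[h(T^*)\mid Z].$$
*When they fail, $\operatorname{Var}\varphi_K(X)\to\infty$. They hold for the RMST under (iii), and for the survival probability under (iii′).*

The statements can fail. With a single visit of bounded density $g$, they fail for the survival probability at any $t_0\in(0,b)$. They also fail for the RMST if $g(t)=O((t-t_0)^2)$ near some $t_0\in(0,\tau)$. Both examples are checked in Section 6.4.

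### 4.2 Asymptotic distribution of the regression estimator

We make the usual assumption on the regression model.

* **(v)** $\mathbb E[h(T^*)\mid Z]=\mu(\beta_0,Z)$. Near $\beta_0$, the functions $\mu$ and $A$ are continuously differentiable in $\beta$, and they and their derivatives are uniformly bounded. The matrix $\Gamma=\mathbb E[A(\beta_0,Z)\partial_\beta\mu(\beta_0,Z)^\top]$ is invertible.

Let $\mathcal H$ be the closure in $L^2$ of the variables $\mathbb E[a^*(T^*)\mid X]$, with $a^*$ bounded. Let $\Pi$ be the orthogonal projection on $\mathcal H$, applied coordinatewise to vectors. Set
$$a=\mathbb E[A(\beta_0,Z)\mid X],\qquad W=A(\beta_0,Z)\big(Y-\mu(\beta_0,Z)\big),\qquad N=aY-\Pi(aY).$$

**Proposition 4.** *Assume (i)–(v), (3), $\zeta_K^2K=O(n)$ and $K^2=o(n)$. The last two conditions hold when $K=O(n^{1/4})$. Then*
$$\frac1n\sum_{l=1}^n|\hat\theta_{(l)}-\hat\varphi_l|=o_{\mathbb P}(n^{-1/2}),\qquad \frac1n\sum_{l=1}^n(\hat\varphi_l-Y_l)^2=o_{\mathbb P}(1).$$
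*Equation (1), with either $\hat\theta_{(l)}$ or $\hat\varphi_l$ as responses, has a consistent sequence of roots. Every such sequence satisfies*
$$\hat\beta-\beta_0=\Gamma^{-1}\frac1n\sum_{l=1}^n(W_l-N_l)+o_{\mathbb P}(n^{-1/2})+O_{\mathbb P}(\epsilon_K),$$
*where $\epsilon_K=o(\delta_K)$ is a deterministic sequence that depends on $n$ only through $K$.*

For the pch model without exact observations, the bound $o(\delta_K)$ is not quite sufficient for a centred limit. We improve it under a mild condition on the visits.

* **(vi)** $\mathcal V$ is finite. The first visit has a sub-density $g_1$ that is Lipschitz on each of finitely many intervals partitioning $[0,b]$. The mean measure of the pairs of consecutive visits has a bounded density $g$. The total variation of $t\mapsto g(t,t+w)$ is bounded uniformly in $w$.

Arbitrarily close visits are allowed in (vi). Assumptions (iii) and (vi) hold for two independent uniform visits on $[0,b]$. They also hold for the visit scheme simulated in [11], which has a uniform first visit and uniform gaps, stopped at any $b<14$.

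**Corollary 1.** *Assume (i)–(v) and one of the following.*

* *(a) Splines, any inspection scheme: $m\ge\nu\ge2$, $n^{1/(2\nu)}=O(K)$ and $K=O(n^{1/4})$.*
* *(b) Pch model, finitely many visits: $m=\nu=1$, (vi) holds and $K\asymp n^{1/4}$.*
* *(c) Pch model, some exact observations: $m=\nu=1$, (iii′) holds and $K/\sqrt n\to0$ sufficiently slowly.*

*Then, for the jackknife and for the fast formula,*
$$\sqrt n(\hat\beta-\beta_0)\xrightarrow{\ d\ }\mathcal N(0,\Sigma),\qquad \Sigma=\Gamma^{-1}\big(\operatorname{Var}W-\operatorname{Var}N\big)\Gamma^{-\top}.$$

In case (a), the number of visits, their dependence and their joint law are unrestricted apart from (i) and (iii). Piecewise linear hazards with $K\asymp n^{1/4}$ are enough.

### 4.3 Estimation of the variance

The projection $\Pi$ is in general not explicit, but it can be estimated by least squares. Let $\hat\Pi$ return the fitted values of the linear regression on a constant and on the scores $\nabla\log f(X_l;\hat\alpha)$. Let $\hat a$ be $\hat\Pi A(\hat\beta,Z)$, with each coordinate truncated to a fixed bounded interval containing its range in (v). Put
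$$\hat N=\hat a\hat\varphi-\hat\Pi(\hat a\hat\varphi),\qquad \hat W_l=A(\hat\beta,Z_l)\big(\hat\varphi_l-\mu(\hat\beta,Z_l)\big),$$
and let $\hat\Gamma$ be the empirical version of $\Gamma$ at $\hat\beta$.

**Proposition 5.** *Under the assumptions of Proposition 4,*
$$\hat\Gamma^{-1}\Big\{\frac1n\sum_{l=1}^n(\hat W_l-\hat N_l)(\hat W_l-\hat N_l)^\top\Big\}\hat\Gamma^{-\top}\xrightarrow{\ \mathbb P\ }\Sigma .$$
*The usual sandwich estimator, which omits $\hat N$, converges to $\Sigma+\Gamma^{-1}(\operatorname{Var}N)\Gamma^{-\top}$ and is therefore conservative.*

## 5 Conclusion

Formula (2) remains accurate when the number of cuts grows, and this growth removes the bias of parametric pseudo-regression. Point estimates and confidence intervals for RMST regression with interval-censored data can therefore be computed from one likelihood maximisation.

The results have some limits. We do not claim that the growth conditions on $K$ are optimal, and we have not studied finite samples numerically. For the pch model, asymptotic normality is proved under (iii′) or (vi). For other schemes satisfying (iii) with a finite expected number of visits, Proposition 4 with $\nu=1$ and $K\asymp n^{1/4}$ only gives the rate $o_{\mathbb P}(n^{-3/8})$. Data-driven cuts, vanishing hazards and covariate-dependent visits are not covered.

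## 6 Appendix

### 6.1 Notation and preliminary results

We write $P$ for expectation, $P_n$ for the empirical mean and $\|\cdot\|_2$ for the norm of $L^2(P)$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$, $K$ or $l$. The subscripts $0$ and $K$ stand for $\lambda_0$ and $\lambda_K$. We put $\zeta=\zeta_K$ and $Ju(t)=\int_0^tu$.

Expansions are made at *admissible* hazards. These take values in a fixed compact subinterval of $(0,\infty)$ whose interior contains $[\inf\lambda_0,\sup\lambda_0]$.

Up to a term free of $\lambda$, the log-likelihood is
$$\ell_\lambda=-J\lambda(L)+\Delta\,q(\bar\lambda),\qquad q(x)=\log\int_0^xe^{-(R-L)y}\,dy .$$
The function $q$ is smooth jointly in $x>0$ and $R-L\in[0,b]$. Since $q'>0$ and $q''=-(R-L)q'-(q')^2<0$, the log-likelihood is concave. The score in direction $u$ is
$$s_\lambda u=-Ju(L)+\Delta\,q'(\bar\lambda)\bar u .$$
Put $p_\lambda=-q''(\bar\lambda)$, with the conventions $p_\lambda=1$ and $q'''=0$ when $\Delta=0$. For admissible $\lambda$ and $\lambda+e$ we have $p_\lambda\asymp1$ and
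$$s_{\lambda+e}u-s_\lambda u=-p_\lambda\bar e\bar u+O(\bar e^2|\bar u|),\qquad p_{\lambda+e}-p_\lambda=-q'''(\bar\lambda)\bar e+O(\bar e^2).\tag{4}$$

Define
$$I_\lambda(u,v)=P[p_\lambda\bar u\bar v],\qquad \theta'_\lambda u=-\int S_\lambda\,Ju\,d\omega,\qquad\theta''_\lambda(u,v)=\int S_\lambda\,Ju\,Jv\,d\omega .$$
Then $\varphi_K=\theta(\lambda_K)+s_Kv_K$ and $\hat\varphi=\theta(\hat\lambda)+s_{\hat\lambda}\hat v$, where $v_K,\hat v\in\mathcal S_K$ solve
$$I_K(v_K,u)=\theta'_Ku,\qquad P_n[p_{\hat\lambda}\bar{\hat v}\bar u]=\theta'_{\hat\lambda}u\qquad(u\in\mathcal S_K).\tag{5}$$

Let $\rho^*_\lambda$ be the likelihood ratio of $T^*$ under $\lambda$ and $\lambda_0$. Conditioning on $\mathcal V$ and using (i) gives
$$\rho_\lambda:=e^{\ell_\lambda-\ell_0}=\mathbb E[\rho_\lambda^*\mid X].$$
Derivatives in bounded directions are bounded, so they commute with expectations. One differentiation gives $s_0u=\mathbb E[s^*u\mid X]$, where
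$$s^*u=I(T^*\le b)\,u(T^*)/\lambda_0(T^*)-Ju(T^*\wedge b).$$
Every bounded centred function $a^*(T^*)$ equals $s^*u$ for the bounded $u$ defined by
$$Ju(t)=-\mathbb E[a^*(T^*)\mid T^*>t].\tag{6}$$
This classical inversion is checked by differentiating (6). Hence the space $\mathcal H_0$ of centred elements of $\mathcal H$ is the closure of the scores $s_0u$. Let $\Pi_0$ be the projection on $\mathcal H_0$.

A second differentiation gives
$$s_0u\,s_0v-p_0\bar u\bar v\in\mathcal H_0,\qquad\text{hence}\qquad P[s_0u\,s_0v]=I_0(u,v).\tag{7}$$
Differentiating $P\rho_\lambda=1$ three times gives Bartlett's identity
$$P\big[q'''(\bar\lambda_0)\bar u\bar v\bar w-p_0(\bar u\bar v\,s_0w+\bar u\bar w\,s_0v+\bar v\bar w\,s_0u)+s_0u\,s_0v\,s_0w\big]=0.\tag{8}$$

By (7), $\|u\|\asymp\|s_0u\|_2\le\|s^*u\|_2\lesssim\|u\|_{L^2[0,b]}$. This has two consequences. First, the map $s_0u\mapsto\bar u$ extends to a linear map $\chi\mapsto\tilde\chi$ on $\mathcal H_0$, with $\|\tilde\chi\|_2\asymp\|\chi\|_2$. Second, since splines with vanishing mesh approximate every element of $L^2[0,b]$,
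$$\gamma_K(\chi):=\inf_{u\in\mathcal S_K}\|\chi-s_0u\|_2\to0\qquad(\chi\in\mathcal H_0).$$

**Lemma 1.** *Let $\eta_K\to0$, $\|\lambda_K-\lambda_0\|_\infty\lesssim\eta_K$ and $\chi\in\mathcal H_0$. Let $w_K\in\mathcal S_K$ satisfy $|I_K(w_K,u)-P[\chi s_0u]|\lesssim\eta_K\|u\|$ on $\mathcal S_K$. Then*
$$\|s_0w_K-\chi\|_2+\|s_Kw_K-\chi\|_2+\|\bar w_K-\tilde\chi\|_2\lesssim\gamma_K(\chi)+\eta_K .$$

*Proof.* Taking $u=w_K$ gives $\|w_K\|=O(1)$. By (4) and (7), $|P[(s_0w_K-\chi)s_0u]|\lesssim\eta_K\|s_0u\|_2$ on $\mathcal S_K$. So $s_0w_K$ is within $O(\eta_K)$ of the projection of $\chi$ on $s_0\mathcal S_K$. This bounds the first and third terms, and (4) then bounds the second. ∎

**Lemma 2.** *Let $Q$ be a finite positive measure with $Q\bar u^2\gtrsim\|u\|^2$ on $\mathcal S_K$. Let $\lambda\in\mathcal S_K$ satisfy $|Qs_\lambda u|\le\varepsilon\|u\|$ on $\mathcal S_K$. If $\|\lambda-\lambda_0\|_\infty$ and $\zeta\varepsilon$ are below a small constant, then $Q\ell$ has a unique maximiser $\lambda'$ among the nonnegative elements of $\mathcal S_K$. It is admissible, solves the score equation, and satisfies $\|\lambda'-\lambda\|\lesssim\varepsilon$.*

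*Proof.* While $\lambda+u$ is admissible, $Q\ell_{\lambda+u}-Q\ell_\lambda\le\varepsilon\|u\|-c\|u\|^2$ for a constant $c>0$. If $\varepsilon>0$, this is negative on the sphere $\|u\|=2\varepsilon/c$, on which $\|u\|_\infty\le2\zeta\varepsilon/c$. There is therefore a local maximum inside the sphere. If $\varepsilon=0$, then $\lambda$ is a local maximum. Concavity, which is strict on admissible hazards, makes this maximum global and unique. ∎

### 6.2 Proof of Proposition 1

On $\{V\in\mathcal V\}$ we have $I(T^*>V)=I(R>V)$. Also $\mathbb E[s^*u\mid X,\mathcal V,V]=s_0u$. On that event, therefore,
$$\mathbb E[s_0u\,I(R>V)\mid\mathcal V,V]=\mathbb E[s^*u\,I(T^*>V)\mid\mathcal V,V]=-S_0(V)Ju(V).$$
Jensen's inequality and (iii) give
$$\int_0^b(Ju)^2\lesssim\|u\|^2.\tag{9}$$
For $u\in\mathcal S_K$, the function $Ju$ is a polynomial of degree at most $m$ on each cell. By scaling, $\|u\|_\infty\lesssim K^{3/2}\|Ju\|_{L^2[0,b]}$, so $\zeta\lesssim K^{3/2}$.

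Under (iii′), the exact observations alone give $\|u\|\gtrsim\|u\|_{L^2[0,b]}$. Hence $\zeta\lesssim K^{1/2}$ and $\|Ju\|_\infty\lesssim\|u\|$. For both parameters considered we thus have $\int(Ju)^2d\omega\lesssim\|u\|^2$, and so
$$|\theta_\lambda'u|\lesssim\|u\|,\qquad|\theta''_\lambda(u,v)|\lesssim\|u\|\|v\|,\qquad|\theta'''_\lambda(u,v,w)|\lesssim\|u\|_\infty\|v\|\|w\|.\tag{10}$$

Condition (3) is now clear if $\nu>3/2$ or if (iii′) holds. If $\mathcal V$ is finite, $T^*$ falls in a given gap of length $w$ with conditional probability $O(w)$. For $\nu\ge1$, summing over the bounded gaps gives
$$K^3\delta_K^2\lesssim\mathbb E\sum_{\text{gaps}}\min\{Kw,(Kw)^{-1}\}.$$
When the expected number of visits is finite, this tends to zero by dominated convergence.

We next use a standard property of spline quasi-interpolants [18, Section 6.4]. If $F\in C^{\nu+1}[0,b]$ and $\nu\le m$, there is a spline $F_K$ of order $m+1$ on the same knots with $\|(F-F_K)^{(j)}\|_\infty\lesssim K^{j-\nu-1}$ for $j=0,1$.

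Apply this to $F=Ju$ with $u\in C^\nu$, and set $u^\circ=F_K'\in\mathcal S_K$. The average of $u-u^\circ$ over an interval of length $w$ is $O(K^{-\nu}\min\{1,(Kw)^{-1}\})$. Therefore
$$\|u-u^\circ\|_\infty\lesssim K^{-\nu},\qquad\|u-u^\circ\|\lesssim\delta_K.\tag{11}$$
By (ii) and (iv), $\lambda_0\in C^\nu$. Since $Ps_0u=0$, (4) gives $|Ps_{\lambda_0^\circ}u|\lesssim\delta_K\|u\|$. Lemma 2 with $Q=P$ yields $\lambda_K$, with
$$Ps_Ku=0\ \text{ on }\mathcal S_K,\qquad\|\lambda_K-\lambda_0\|\lesssim\delta_K,\qquad\|\lambda_K-\lambda_0\|_\infty\lesssim K^{-\nu}+\zeta\delta_K.\tag{12}$$
∎

### 6.3 Proof of Proposition 2

Take a basis $B_1,\dots,B_d$ of $\mathcal S_K$ that is orthonormal for $I_K$, and identify splines with their coordinate vectors. Put
$$x=(\bar B_j)_{j\le d},\qquad y=(s_KB_j)_{j\le d},\qquad\kappa=|x|^2+|y|^2 .$$
Then $Py=0$, and the eigenvalues of $Pxx^\top$ and $Pyy^\top$ are bounded above and away from zero. Also
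$$\kappa\lesssim\zeta^2,\qquad P\kappa\asymp K,\qquad P\kappa^2\lesssim\zeta^2K .$$
In particular $K\lesssim\zeta^2$.

We use the matrix Bernstein inequality [19, Theorem 1.4]. For i.i.d. centred symmetric $d\times d$ matrices $M$ with $\|M\|_{\rm op}\le C$ and $\|PM^2\|_{\rm op}\le C$, it gives
$$\mathbb P(\|P_nM\|_{\rm op}\ge t)\le2d\exp\{-nt^2/(2C+2Ct/3)\}.$$
Apply it to the centred versions of $xx^\top$ and $yy^\top$, with $C\asymp\zeta^2$. As $\zeta^2\log K/n\to0$, with probability tending to one
$$P_n\bar u^2\asymp P_n(s_Ku)^2\asymp\|u\|^2\qquad\text{on }\mathcal S_K.\tag{13}$$
From now on, inequalities between random quantities hold on events that are determined by $X_1,\dots,X_n$ and have probability tending to one.

*Step 1: the full-sample estimator.* Let $\xi\in\mathcal S_K$ have coordinates $P_ny$. Then $\|\xi\|=O_{\mathbb P}(\sqrt{K/n})$. For a fixed vector $c$,
$$\mathbb E(c^\top P_ny)^4\lesssim|c|^4(n^{-2}+\zeta^2n^{-3})\lesssim|c|^4n^{-2}.$$
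The supremum of a spline is bounded by a constant times its largest absolute value at $m$ equally spaced interior points of each cell. Hence $\mathbb E\|\xi\|_\infty^4\lesssim K\zeta^4/n^2\to0$. Separating the first observation from the others, we also get
$$\mathbb E[\bar\xi(X_1)^4\mid X_1]\lesssim\kappa(X_1)^2/n^2.\tag{14}$$

Let $M=p_Kxx^\top-\mathrm{Id}$, which is centred. By (4),
$$P_ns_{\lambda_K+\xi}u=-u^\top(P_nM)(P_ny)+O(P_n[\bar\xi^2|\bar u|]).$$
By (13) and (14), the last term is $O_{\mathbb P}(\zeta\sqrt K/n)\|u\|$, uniformly in $u$. For the first term, write
$$(P_nM)(P_ny)=n^{-2}\sum_{i\ne j}M_iy_j+n^{-1}P_n[My].$$
The off-diagonal part is degenerate, so its second moment is at most $2n^{-2}\mathbb E|M_1y_2|^2\lesssim n^{-2}P\kappa^2$. For the diagonal part, (13) gives
$$|u^\top P_n[My]|\lesssim\|u\|\big\{(P_n\kappa^2)^{1/2}+|P_ny|\big\}.$$
So Lemma 2 applies at $\lambda_K+\xi$ with $Q=P_n$ and $\varepsilon=O_{\mathbb P}(\zeta\sqrt K/n)$, because $\zeta\varepsilon=o_{\mathbb P}(1)$. Writing $e=\hat\lambda-\lambda_K$, we obtain
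$$e=\xi+r,\qquad\|r\|=O_{\mathbb P}(\zeta\sqrt K/n),\qquad\|e\|=O_{\mathbb P}(\sqrt{K/n}),\qquad\|e\|_\infty=o_{\mathbb P}(1).\tag{15}$$

It follows that $\hat I=P_n[p_{\hat\lambda}xx^\top]$ has a bounded inverse, and $\|\hat v\|\lesssim1$ by (5) and (10). By (4), relation (13) also holds with $s_{\hat\lambda}$ in place of $s_K$, and $\hat y=(s_{\hat\lambda}B_j)_j$ satisfies $|\hat y|^2\lesssim\kappa$.

*Step 2: the leave-one-out estimators.* Let $Q_l$ be $P_n$ with its $l$th atom removed, and put $\kappa_l=\kappa(X_l)$. Since $\zeta^2/n\to0$, we have $Q_l\bar u^2\gtrsim\|u\|^2$ for all $l$ simultaneously. Moreover $Q_ls_{\hat\lambda}u=-s_{\hat\lambda}u(X_l)/n$. Lemma 2 shows that $d_l=\hat\lambda^{(-l)}-\hat\lambda$ exists, with
$$\|d_l\|\lesssim\sqrt{\kappa_l}/n,\qquad\|d_l\|_\infty\lesssim\zeta^2/n .$$
Expanding the score equation $Q_ls_{\hat\lambda+d_l}u=0$ by (4) gives
$$\Big|P_n[p_{\hat\lambda}\bar d_l\bar u]+\frac1ns_{\hat\lambda}u(X_l)\Big|\lesssim\frac1n|\bar d_l\bar u|(X_l)+P_n[\bar d_l^{\,2}|\bar u|].\tag{16}$$
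The right side is $O(\zeta^2/n)\|d_l\|\|u\|$. Hence $d_l=-\hat I^{-1}\hat y(X_l)/n+d_l'$, where
$$\sum_l\|d_l'\|^2\lesssim\zeta^4n^{-3}P_n\kappa=o_{\mathbb P}(1/n).$$
Since $P_n\hat y\hat y^\top$ is bounded, the following inequality between functions of $X$ holds:
$$\sum_l\bar d_l^{\,2}\le O_{\mathbb P}(1/n)\,\kappa.\tag{17}$$

*Step 3: the pseudo-observations.* By (10), $\hat\theta_{(l)}=\theta(\hat\lambda)-n\theta'_{\hat\lambda}d_l+O(\|d_l\|+n\|d_l\|^2)$. Take $u=\hat v$ in (16) and use (5). This gives
$$|\hat\theta_{(l)}-\hat\varphi_l|\lesssim\frac{1+\kappa_l+\kappa_l|\bar{\hat v}(X_l)|}{n}+nP_n[\bar d_l^{\,2}|\bar{\hat v}|].$$
As $|\bar{\hat v}|\lesssim\zeta$, the right side is $O(\zeta^3/n)$ for every $l$. Averaging over $l$ and using (17),
$$\frac1n\sum_l|\hat\theta_{(l)}-\hat\varphi_l|\le O_{\mathbb P}(1/n)\big(1+P_n\kappa+P_n[\kappa|\bar{\hat v}|]\big).\tag{18}$$
Finally, $P_n[\kappa|\bar{\hat v}|]\lesssim(P_n\kappa^2)^{1/2}=O_{\mathbb P}(\zeta\sqrt K)$, and the same bound holds for $P_n\kappa$. ∎

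### 6.4 Proof of Proposition 3

*Statement 1 implies statement 2.* By the Riesz theorem there is $\psi\in\mathcal H_0$ with $P[\psi s_0u]=\theta_0'u=\mathbb E[h(T^*)s^*u]$ for all bounded $u$. Thus $\mathbb E[\psi\mid T^*]-h(T^*)$ is orthogonal to every $s^*u$. By (6) it is constant, so $\mathbb E[\theta_0+\psi\mid T^*]=h(T^*)$.

*Statement 2 implies statement 3.* Among square-integrable functions of $X$, the orthogonal complement of $\mathcal H$ consists of those with conditional expectation zero given $T^*$. All the functions in statement 2 therefore have the same projection $Y$ on $\mathcal H$. This projection is itself such a function and has the smallest variance. By (i), $\mathbb E[Y\mid T^*,Z]=h(T^*)$.

Put $\psi=Y-\theta_0$. For every admissible $\lambda$,
$$\theta(\lambda)=\mathbb E[Y\rho_\lambda^*]=\theta_0+P[\psi\rho_\lambda].\tag{19}$$
Differentiating at $\lambda_K$ and using (4),
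$$\theta_K'u=P[\psi\rho_Ks_Ku]=P[\psi s_0u]+O(\|\lambda_K-\lambda_0\|_\infty)\|u\| .$$
Lemma 1 and (5) now give
$$\|s_0v_K-\psi\|_2+\|s_Kv_K-\psi\|_2+\|\bar v_K-\tilde\psi\|_2\lesssim\gamma_K(\psi)+\|\lambda_K-\lambda_0\|_\infty .\tag{20}$$
Hence $\varphi_K\to Y$ in $L^2$.

*A variance bounded along a subsequence implies statement 1.* By (4) and (7), the standard deviation of $s_Kv_K$ is at least $c\|v_K\|$ for large $K$. Along the subsequence, (5) thus gives $|\theta'_Ku|\le C\|u\|$ on $\mathcal S_K$. Approximate a bounded $u$ by splines in $L^2[0,b]$ and pass to the limit to get $|\theta'_0u|\le C\|u\|$. This shows that statement 3 implies statement 1, and that the variance diverges when statement 1 fails.

The last assertion is the first bound in (10), whose proof uses neither (iv) nor the cuts. ∎

For the two examples, a single visit gives $\|u\|^2\asymp\int(Ju)^2(t)g(t)t^{-1}dt$. Let $Ju$ be a tent function of height one and half-width $\varepsilon$ centred at $t_0$. In the first example $|\theta_0'u|=S_0(t_0)$ and $\|u\|^2\lesssim\varepsilon$. In the second, $|\theta_0'u|\asymp\varepsilon$ and $\|u\|^2\lesssim\varepsilon^3$. Statement 1 fails in both.

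### 6.5 Proof of Proposition 4

The assumptions imply those of Proposition 2, whose notation we keep. Put $\eta_K=K^{-\nu}+\zeta\delta_K$. Then $\delta_K\le\eta_K\to0$.

*Step 1: second-order terms.* Let $G_K(X)$ be deterministic functions that converge in $L^2$. For every $C>0$,
$$P[G_K^2\kappa]\lesssim C^2K+\zeta^2P[G_K^2I(|G_K|>C)].$$
The $G_K^2$ are uniformly integrable, $K^2=o(n)$ and $\zeta^2K=O(n)$. Hence
$$P[G_K^2\kappa]=o(n/K).\tag{21}$$
By (14), $\mathbb EP_n[G_K^2\bar\xi^2]\lesssim P[G_K^2\kappa]/n$. By (15), $\bar r^2\lesssim\kappa\|r\|^2=O_{\mathbb P}(1/n)\kappa$. Also $\mathbb E|(P_n-P)[G_Kx]|^2\le P[G_K^2\kappa]/n$. Therefore
$$P_n[G_K^2\bar e^2]=o_{\mathbb P}(K^{-1}),\qquad\sup_{u\in\mathcal S_K,\ \|u\|\le1}|(P_n-P)[G_K\bar u]|=o_{\mathbb P}(K^{-1/2}).\tag{22}$$
Since $\|e\|=O_{\mathbb P}(\sqrt{K/n})$, it follows that
$$P_n[|G_K|\bar e^2]+|(P_n-P)[G_K\bar e]|=o_{\mathbb P}(n^{-1/2}).\tag{23}$$
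Let $w_K\in\mathcal S_K$ be deterministic, with $\bar w_K$ convergent in $L^2$. Expanding $P_ns_{\hat\lambda}w_K=0$ by (4) and using (23) gives
$$I_K(w_K,e)=P_ns_Kw_K+o_{\mathbb P}(n^{-1/2}).\tag{24}$$

*Step 2: the first two assertions.* By (5), for $u\in\mathcal S_K$,
$$P_n[p_{\hat\lambda}(\bar{\hat v}-\bar v_K)\bar u]=(\theta'_{\hat\lambda}-\theta'_K)u-(P_n-P)[p_K\bar v_K\bar u]-P_n[(p_{\hat\lambda}-p_K)\bar v_K\bar u].$$
Take $u=\hat v-v_K$. The functions $\bar v_K$ converge by (20), so (10), (13), (15) and (22) yield
$$\|\hat v-v_K\|=o_{\mathbb P}(K^{-1/2}).\tag{25}$$
With (21), this gives $P_n[\kappa\bar{\hat v}^2]=o_{\mathbb P}(n/K)$, and then $P_n[\kappa|\bar{\hat v}|]=o_{\mathbb P}(\sqrt n)$. The first assertion follows from (18).

Next, write
$$\hat\varphi-Y=\theta(\hat\lambda)-\theta_0+s_{\hat\lambda}(\hat v-v_K)+(s_{\hat\lambda}-s_K)v_K+(s_Kv_K-\psi).$$
Each term tends to zero in $L^2(P_n)$, in probability, by (13), (15), (20) and (25). This is the second assertion.

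Finally, $s_Kv_K-\psi$ is centred and tends to zero in $L^2$. So (10) and (24) give
$$\theta(\hat\lambda)=\theta(\lambda_K)+P_n\psi+o_{\mathbb P}(n^{-1/2}).\tag{26}$$

*Step 3: the covariate as a score.* Fix one coordinate $A$ of $A(\beta_0,Z)$, and put $a=\mathbb E[A\mid X]$ and $a_0=a-PA$. Given $X_1,\dots,X_n$, the variables $A_l-a(X_l)$ are independent, centred and bounded, while the $\hat\varphi_l$ are fixed. By Step 2 and Chebyshev's inequality,
$$P_n[(A-a)\hat\varphi]=P_n[(A-a)Y]+o_{\mathbb P}(n^{-1/2}).\tag{27}$$

By (i), $Z$ and $X$ are independent given $T^*$. So (6) gives $a_0=s_0u_A$, where
$$Ju_A(t)=PA-\mathbb E[A\mid T^*>t].$$
By (iv), $u_A\in C^\nu$. Define $u_K\in\mathcal S_K$ by $I_K(u_K,v)=P[a_0s_Kv]$ for all $v\in\mathcal S_K$. By (4), (7), (11) and (12), $|I_K(u_K-u_A^\circ,v)|\lesssim\delta_K\|v\|$. Hence
$$\|u_K-u_A\|\lesssim\delta_K,\qquad\|u_K-u_A\|_\infty\lesssim\eta_K .$$

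Set $D_\lambda v=a_0s_\lambda v-p_\lambda\bar u_K\bar v$. By construction, $PD_Kv=0$ on $\mathcal S_K$. By (4),
$$D_{\lambda+u}v-D_\lambda v=\pi_\lambda\bar u\bar v+O(\bar u^2|\bar v|),\qquad\pi_\lambda=q'''(\bar\lambda)\bar u_K-a_0p_\lambda .\tag{28}$$
Both $\pi_{\lambda_K}$ and $\pi_{\lambda_0}$ are uniformly within $O(\eta_K)$ of the bounded function
$$\pi=q'''(\bar\lambda_0)\bar u_A-a_0p_0 .$$

*Step 4: linearisation.* The score equation and (5) give the exact identity
$$P_n[a\hat\varphi]=\theta(\hat\lambda)P_na+\theta'_{\hat\lambda}u_K+P_nD_{\hat\lambda}\hat v .\tag{29}$$
The vector $(D_KB_j)_j$ is centred and has squared length $O(\kappa)$. With (15) and (28), this shows that $|P_nD_{\hat\lambda}v|\le O_{\mathbb P}(\sqrt{K/n})\|v\|$ on $\mathcal S_K$. By (25), we may therefore replace $\hat v$ by $v_K$ in (29) at a cost of $o_{\mathbb P}(n^{-1/2})$. Then (10), (23) and (28) give
$$\theta'_{\hat\lambda}u_K+P_nD_{\hat\lambda}\hat v=\theta'_Ku_K+P_nD_Kv_K+\Phi_K(e)+o_{\mathbb P}(n^{-1/2}),\tag{30}$$
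where $\Phi_K(u)=P[\pi_{\lambda_K}\bar v_K\bar u]+\theta_K''(u_K,u)$.

Uniformly on $\{\|u\|\le1\}$, $\Phi_K$ converges to
$$\Phi(u)=P[\pi\tilde\psi\bar u]+\theta_0''(u_A,u).$$
Differentiating (19) twice gives $\theta_0''(u_A,u)=P[\psi(a_0s_0u-p_0\bar u_A\bar u)]$. Apply (8) to the directions $u_A,u,v_K$ and let $K\to\infty$. The two identities together give
$$\Phi(u)=P[p_0\bar u_A\tilde\psi\,s_0u]=P[\chi s_0u],\qquad\chi:=\Pi_0(p_0\bar u_A\tilde\psi).\tag{31}$$
Let $w_K\in\mathcal S_K$ solve $I_K(w_K,\cdot)=\Phi_K$ on $\mathcal S_K$. Lemma 1, applied with a suitable null sequence, shows that $s_Kw_K\to\chi$ and $\bar w_K\to\tilde\chi$ in $L^2$. By (24),
$$\Phi_K(e)=P_n\chi+o_{\mathbb P}(n^{-1/2}).$$

The centred variable $D_Kv_K$ converges in $L^2$ to $a_0\psi-p_0\bar u_A\tilde\psi$. This limit lies in $\mathcal H_0$ by (7), so its sum with $\chi$ is $\Pi_0(a_0\psi)$. Furthermore $\theta_0'u_A=P[a_0\psi]$, and
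$$\Pi(aY)=\theta_0a+(PA)\psi+P[a_0\psi]+\Pi_0(a_0\psi).$$
Combining (26), (27), (29) and (30), we obtain
$$P_n[A\hat\varphi]=P_n[AY-N]+o_{\mathbb P}(n^{-1/2})+O\big(|\theta(\lambda_K)-\theta_0|+|\theta_K'u_K-\theta'_0u_A|\big).\tag{32}$$

*Step 5: the bias.* Put $e_K=\lambda_K-\lambda_0$. For $w\in\mathcal S_K$ we have $Ps_Kw=Ps_0w=0$, so (4) and (12) give $|I_0(e_K,w)|\lesssim\eta_K\delta_K\|w\|$. Projecting a fixed $\chi'\in\mathcal H_0$ on $s_0\mathcal S_K$, we deduce
$$|P[\chi's_0e_K]|\lesssim\delta_K(\gamma_K(\chi')+\eta_K).\tag{33}$$
Define
$$\epsilon_K=\delta_K\big(\gamma_K(\psi)+\gamma_K(\chi)+\eta_K\big)=o(\delta_K),\tag{34}$$
taking the maximum over the coordinates of $A$. By (10) and (33),
$$\theta(\lambda_K)-\theta_0=P[\psi s_0e_K]+O(\delta_K^2)=O(\epsilon_K).$$
By (7), (10) and (20),
$$\theta'_Ku_K-\theta'_0u_A=I_0(u_K-u_A,v_K)+\theta_0''(u_A,e_K)+O(\epsilon_K).$$
Expanding $PD_Kv_K=0$ around $\lambda_0$ by (28) gives
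$$0=I_0(u_A-u_K,v_K)+P[\pi\tilde\psi\bar e_K]+O(\epsilon_K).$$
Adding the last two displays gives $\theta'_Ku_K-\theta'_0u_A=\Phi(e_K)+O(\epsilon_K)$. This is $O(\epsilon_K)$ by (31) and (33).

*Step 6: the estimating equation.* By (32) and Steps 2 and 5, for either choice of responses the left side of (1) at $\beta_0$ equals
$$P_n(W-N)+o_{\mathbb P}(n^{-1/2})+O(\epsilon_K).$$
Both $W$ and $N$ are centred. Both choices of responses are within $o_{\mathbb P}(1)$ of $Y$ in $L^1(P_n)$. By (v) and the uniform law of large numbers, the derivative of the left side of (1) converges uniformly near $\beta_0$ to a continuous function whose value at $\beta_0$ is $-\Gamma$. The inverse function theorem gives a consistent root, and the mean value theorem gives the stated expansion. ∎

### 6.6 Proof of Corollary 1

We have $\mathbb E[W\mid X]=aY-\mathbb E[A\mu\mid X]$, where $A$ and $\mu$ are evaluated at $(\beta_0,Z)$. The last term belongs to $\mathcal H$, because $Z$ and $X$ are independent given $T^*$. Thus $\mathbb E[WN^\top]=\mathbb E[NN^\top]$, and
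$$\operatorname{Var}(W-N)=\operatorname{Var}W-\operatorname{Var}N .$$
By Proposition 1, the assumptions of Proposition 4 hold in all three cases. It remains to show that $\sqrt n\,\epsilon_K\to0$.

In case (a), $\epsilon_K=o(K^{-\nu})=o(n^{-1/2})$. In case (c), $K\epsilon_K\to0$. There is therefore a sequence $t_n\to0$ with $\sqrt n\sup_{K\ge t_n\sqrt n}\epsilon_K\to0$, and any $K$ with $t_n\sqrt n\le K=o(\sqrt n)$ is suitable.

Case (b) requires a rate for $\gamma_K$. Let $\mathcal G$ be the closure in $L^2(P)$ of the variables $\bar u$.

**Lemma 3.** *Assume (i)–(iv) and (vi), with $m=\nu=1$. Let $p$ be a Lipschitz function of $(L,R)$ on $\{\Delta=1\}$, bounded away from zero. Let $\phi$ have bounded variation on $[0,b]$. Let $G\in\mathcal G$ solve $P[pG\bar u]=\int_0^b\phi\,Ju$ for all bounded $u$. Then*
$$\inf_{u\in\mathcal S_K}\|G-\bar u\|_2\lesssim K^{-1/8}\log K .$$
*The constant depends on $p$ and $\phi$ only through their bounds, the Lipschitz constant of $p$ and the variation of $\phi$.*

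*Proof.* The solution $G$ exists by (9). In this proof, $|\cdot|_2$ is the norm of $L^2[0,b]$. For $U=Ju$,
$$\mathcal E(U):=P[p\bar u^2]=\int_0^b\!\!\int_0^{b-w}\big(U(t+w)-U(t)\big)^2k(t,w)\,dt\,\frac{dw}w+\int_0^bU(t)^2\frac{k_1(t)}t\,dt,$$
where
$$k(t,w)=(pg)(t,t+w)\,\frac{S_0(t)-S_0(t+w)}w,\qquad k_1(t)=p(0,t)g_1(t)\frac{1-S_0(t)}t .$$
The function $k$ is bounded and has bounded variation in $t$, uniformly in $w$. The function $k_1$ is piecewise Lipschitz. Assumption (iii) gives $\int_0^tg_1\ge ct$, so $k_1$ is bounded below near zero.

By (9), $\mathcal E(U)\ge c_0|U|_2^2$ for some $c_0>0$. Put $\mathcal Q(U)=\mathcal E(U)-2\int\phi U$, and let $\mathcal Q_*$ be its infimum over bounded $u$. Then $|\mathcal Q_*|\lesssim1$ and
$$\mathcal Q(Ju)-\mathcal Q_*=P[p(\bar u-G)^2].$$

*A truncated problem.* Let $\sigma=b/K$ and $\varepsilon=\sigma^{1/4}$, with $K$ large. Define $\mathcal E_\sigma$ by restricting the double integral to $w>\sigma$ and replacing $k_1(t)/t$ by $k_1(t)/\max(t,\sigma)$. Then $\mathcal E_\sigma(U)\lesssim|U|_2^2\log K$ on $L^2[0,b]$. Let $H\in L^2[0,b]$ be the unique minimiser of
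$$\mathcal Q_\sigma(U)=(1-\varepsilon)\mathcal E_\sigma(U)+\varepsilon c_0|U|_2^2-2\int\phi U .$$
Since $\mathcal Q_\sigma\le\mathcal Q$, we have $\mathcal Q_\sigma(H)\le\mathcal Q_*$. Truncating a function at $\pm\|\phi\|_\infty/(\varepsilon c_0)$ does not increase $\mathcal Q_\sigma$. Hence $\|H\|_\infty\lesssim1/\varepsilon$.

*Translations.* Extend $H$ by zero to negative times, and put $H_z=H(\cdot-z)$ for $0\le z\le2\sigma$. We compare $\mathcal Q_\sigma(H_z)$ with $\mathcal Q_\sigma(H)$ term by term.

* For each $w$, the inner integral increases by $O(\varepsilon^{-2}\sigma)$ at most. This bound holds for the part $t<z$. For the rest, it follows from a change of variable and the bound on the variation of $k$.
* The term containing $k_1$ increases by at most $\|H\|_\infty^2\int_0^{b-z}|k_1(t+z)-k_1(t)|/\max(t,\sigma)\,dt\lesssim\varepsilon^{-2}\sigma\log K$.
* We have $|H_z|_2\le|H|_2$, and the linear term changes by $O(\sigma/\varepsilon)$.

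Thus $\mathcal Q_\sigma(H_z)-\mathcal Q_\sigma(H)\lesssim\varepsilon^{-2}\sigma\log K$. As $H$ is the minimiser, this difference is at least $\varepsilon c_0|H_z-H|_2^2$. So
$$|H_z-H|_2^2\lesssim\varrho:=\varepsilon^{-3}\sigma\log K .$$

Next compare $H$ with $H\,I(t>\sigma)$. The double integral and the linear term change by $O(\varepsilon^{-2}\sigma\log K)$, and the $L^2$ term does not increase. The term containing $k_1$ decreases by at least a constant times $\sigma^{-1}\int_0^\sigma H^2$. By minimality,
$$\sigma^{-1}\int_0^\sigma H^2\lesssim\varrho .$$

*Discretisation.* Let $U$ be piecewise linear, with $U(j\sigma)=\sigma^{-1}\int_{(j-1)\sigma}^{j\sigma}H$ for $0\le j\le K$. Then $U(0)=0$, $U'\in\mathcal S_K$ and $U(\sigma)^2\lesssim\varrho$. For $t$ in the $j$th cell, Jensen's inequality gives
$$(U(t)-H(t))^2+\sigma^2U'(t)^2\lesssim\sigma^{-1}\int_{(j-2)\sigma}^{j\sigma}(H(t')-H(t))^2dt' .$$
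Integrating in $t$,
$$|U-H|_2^2+\sigma^2|U'|_2^2\lesssim\sigma^{-1}\int_0^{2\sigma}|H_z-H|_2^2\,dz\lesssim\varrho .$$
Since $H$ minimises the quadratic functional $\mathcal Q_\sigma$, it follows that
$$\mathcal Q_\sigma(U)-\mathcal Q_\sigma(H)\lesssim|U-H|_2^2\log K\lesssim\varrho\log K .$$
Also
$$\mathcal E(U)-\mathcal E_\sigma(U)\lesssim\sigma^2|U'|_2^2+U(\sigma)^2\lesssim\varrho .$$
Therefore
$$\mathcal Q((1-\varepsilon)U)=(1-\varepsilon)\Big\{(1-\varepsilon)\mathcal E(U)-2\int\phi U\Big\}\le\mathcal Q_*+O(\varepsilon+\varrho\log K).$$
The error term is $O(K^{-1/4}\log^2K)$, which proves the lemma. ∎

We return to case (b). The functions $\lambda_0$ and $u_A$ are Lipschitz, so $p_0$ and $\pi$ are Lipschitz in $(L,R)$ on $\{\Delta=1\}$. For small $z\ge0$, let $G_z$ be the solution in Lemma 3 for
$$p=p_0-z\pi,\qquad\phi=-S_0\,(1-zJu_A)\,I_{[0,\tau]} .$$
Then $G_0=\tilde\psi$, so $\gamma_K(\psi)\lesssim K^{-1/8}\log K$. Moreover,
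$$P[p_0(G_z-G_0)\bar u]=z\big\{P[\pi G_z\bar u]+\theta_0''(u_A,u)\big\}.$$
This first gives $\|G_z-G_0\|_2\lesssim z$. By (31), $P[p_0\tilde\chi\bar u]=\Phi(u)$, so it then gives $\|(G_z-G_0)/z-\tilde\chi\|_2\lesssim z$. Applying Lemma 3 to $G_z$ and $G_0$ with $z=K^{-1/16}$, we get
$$\gamma_K(\chi)\lesssim K^{-1/16}\log K .$$

Under (vi), $R-L$ has a sub-density of order $O(w)$ on $\{\Delta=1\}$. Hence $\delta_K\lesssim K^{-2}\sqrt{\log K}$ and $\eta_K\lesssim K^{-1/2}\sqrt{\log K}$. By (34),
$$\epsilon_K\lesssim K^{-2-1/16}(\log K)^{3/2}=o(n^{-1/2}).$$
∎

### 6.7 Proof of Proposition 5

We first show that $P_n(\hat\Pi G-\Pi G)^2=o_{\mathbb P}(1)$ for every fixed square-integrable $G(X,Z)$. By linearity, it suffices to treat $G\in\mathcal H$ and $G\perp\mathcal H$.

If $G\in\mathcal H$, choose $w_K\in\mathcal S_K$ with $PG+s_0w_K\to G$ in $L^2$. By (4) and (15), $P_n(G-PG-s_{\hat\lambda}w_K)^2=o_{\mathbb P}(1)$. The least squares fit is at least as close to $G$.

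If $G\perp\mathcal H$, the vector $(P_n[G\,s_0B_j])_j$ is centred and has second moment $O(\zeta^2/n)$. By (4) and (15), $|P_n[G\,s_{\hat\lambda}u]|\le o_{\mathbb P}(1)\|u\|$ on $\mathcal S_K$. We also have $P_n(s_{\hat\lambda}u)^2\gtrsim\|u\|^2$, $P_ns_{\hat\lambda}u=0$ and $P_nG=o_{\mathbb P}(1)$. Hence $P_n(\hat\Pi G)^2=o_{\mathbb P}(1)$.

Now $\hat\Pi$ is a contraction in $L^2(P_n)$, $\Pi A=a$, and $\hat\beta$ is consistent. So $P_n|\hat a-a|^2=o_{\mathbb P}(1)$. Since $\hat a$ is bounded, $Y\in L^2$ and $P_n(\hat\varphi-Y)^2=o_{\mathbb P}(1)$, we get $P_n|\hat a\hat\varphi-aY|^2=o_{\mathbb P}(1)$. Applying the first claim to $G=aY$ gives $P_n|\hat N-N|^2=o_{\mathbb P}(1)$. By Proposition 4 and (v), $P_n|\hat W-W|^2=o_{\mathbb P}(1)$ and $\hat\Gamma\to\Gamma$ in probability. The law of large numbers and the variance identity of Section 6.6 complete the proof. ∎
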